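# Description Logic Knowledge and Action Bases with Rigid Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Knowledge and Action Base (KAB) evolves a description logic ABox without the unique name assumption. To let individuals keep their identity, it carries all known equalities from each state to the next. We ask whether this is enough, and find that it is not: deleted assertions can forbid a later equality, or draw further equalities from it. We therefore study the *rigid* semantics, in which each term denotes one object throughout a run. For *DL-Lite*$_{\text{NU}}$, we compile this semantics into the original one, in polynomial time and preserving weak acyclicity. Hence first-order $\mu$-calculus verification of weakly acyclic KABs stays in EXPTIME in data complexity. We then prove a dichotomy for KABs with bounded term depth over any satisfiable $\mathcal{ALCHI}$ TBox. The worst-case data complexity of rigid verification is EXPTIME-complete if ABox consistency for that TBox is first-order rewritable, and EXPSPACE-complete otherwise. EXPSPACE-hardness also arises in *DL-Lite*$_{\text{NU}}$ once functional roles may be specialized. The lower bounds use KABs without function symbols, for which the original semantics is always in EXPTIME.

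## 1. Introduction

Processes that work on incomplete data often hold several names for one object, and discover this only while they run. The Knowledge and Action Bases (KABs) of Bagheri Hariri, Calvanese, Montali, De Giacomo, De Masellis, and Felli (2013) model this situation. A KAB stores its data in the ABox of a description logic (DL) knowledge base, obtains new individuals from deterministic services, and drops the unique name assumption (UNA). Each action replaces the ABox by a new one. Since individuals are meant to keep their identity, the equalities known in a state are always passed on to the next.

Is remembering equalities enough to preserve identity? Suppose that on Monday the thief is at the bank and Ann is at the theatre. Nobody is in two places at once, so Ann is not the thief. On Tuesday the locations are deleted, and the KAB will now accept an action asserting that Ann is the thief. Every state of this run is consistent, but no assignment of objects to names fits the whole run.

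We study the semantics that requires one assignment for the whole run, which we call *rigid*. Every past ABox then remains relevant, because a new equality applies to the past as well. Even with a fixed set of constants, a run can visit exponentially many ABoxes, so it is unclear how much a state must remember. To our knowledge this question has not been considered before.

The answer depends on the *width* of the TBox, the supremum of the sizes of its minimal inconsistent sets of facts under UNA. All complexity bounds below concern data complexity.

- For TBoxes of finite width, the rigid semantics can be compiled, step for step, into an ordinary KAB. For *DL-Lite*$_{\text{NU}}$, the logic of the original framework, the compilation is polynomial and preserves weak acyclicity. The EXPTIME bound for weakly acyclic KABs therefore carries over.
- For KABs of bounded term depth over $\mathcal{ALCHIQ}$ TBoxes, finite width gives exponentially many inequivalent states at most. Every TBox of infinite width, extended with one disjointness assertion, allows doubly exponentially many for infinitely many initial ABoxes.
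- For KABs of bounded term depth over a satisfiable $\mathcal{ALCHI}$ TBox, rigid verification is in the worst case EXPTIME-complete if consistency is first-order rewritable, and EXPSPACE-complete otherwise. The original semantics shows no such distinction on the function-free KABs used in our lower bounds.

Sections 2 and 3 recall knowledge bases and KABs, and Section 4 defines the rigid semantics. Section 5 presents the compilation and Section 6 the two dichotomies. We review related work in Section 7 and conclude in Section 8.

## 2. Knowledge Base Formalism

By a *TBox* we mean a finite, satisfiable $\mathcal{ALCHIQ}$ TBox, possibly with role disjointness assertions $R\sqsubseteq\neg R'$. Two fragments matter to us. $\mathcal{ALCHI}$ TBoxes have no number restrictions, functionality, or role disjointness. *DL-Lite*$_{\text{NU}}$ TBoxes consist of assertions

$$B\sqsubseteq B',\qquad B\sqsubseteq\neg B',\qquad R\sqsubseteq R',\qquad R\sqsubseteq\neg R',\qquad(\text{funct } R),$$

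where $R,R'$ are role names or their inverses, and $B,B'$ are concept names or of the form $\exists R$. In *DL-Lite*$_{\text{NU}}$, *functional roles may not be specialized*: a role name used in a functionality assertion cannot occur on the right of an inclusion $R\sqsubseteq R'$.

*Terms* are built from constants, which have depth 0, and function symbols. An *ABox* $A$ is a finite set of assertions $N(t)$, $P(t,t')$, and $t=t'$. Their arguments are the *active* terms of $A$. The part of an interpretation that interprets constants and function symbols is its *naming* $\iota$. The *kernel* of $\iota$ on a set $U$ of terms is $\{(t,t')\in U^2\mid\iota(t)=\iota(t')\}$. A *ground query* is an equality between terms, or a Boolean union of conjunctive queries (UCQ) that may mention terms.

We use two known properties of TBoxes. First, their models are closed under disjoint unions. Second, for a fixed TBox and query, UCQ entailment from ABoxes with inequality assertions is in coNP, and consistency is in NP (Glimm, Lutz, Horrocks, & Sattler, 2008). Role disjointness is covered by adding its violations as disjuncts to the query.

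The first property implies that an ABox constrains a naming only through its kernel. The argument is the one used for combining stably infinite theories (Nelson & Oppen, 1979).

**Lemma 1** *Let $\mathcal I$ be a model of $(T,A)$, and let $U$ be a finite set of terms containing the active terms of $A$. Let $\iota$ be a naming over $\mathbb N$ with the same kernel on $U$ as $\mathcal I$. Then $(T,A)$ has a model with domain $\mathbb N$ and naming $\iota$ that satisfies the same ground queries over $U$ as $\mathcal I$.*

*Proof.* By the Löwenheim–Skolem theorem we may assume that $\mathcal I$ is countable. Take the disjoint union of countably infinitely many copies of $\mathcal I$, reading the terms of $U$ in the first copy. This is a model of $T$ that contains $\mathcal I$ and maps homomorphically onto it. It thus satisfies $A$ and the same ground queries over $U$. The finite injection $t^{\mathcal I}\mapsto\iota(t)$, for $t\in U$, extends to a bijection from its domain onto $\mathbb N$. Transport the concepts and roles along this bijection. □

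A *fact* is an expression $N(e)$ or $P(e,e')$ with $e,e'\in\mathbb N$. A finite set of facts is *consistent* if it is true in some model of $T$ with domain $\mathbb N$. By Lemma 1, this is consistency under UNA. It is preserved by injective renamings, and by unions of sets that share no element.

A *conflict* is an inclusion-minimal inconsistent set of facts. Conflicts are nonempty and connected, and use only concept and role names that occur in $T$. The *width* of $T$ is the supremum of their numbers of facts. We say that $T$ has *dense conflicts* if, for some polynomial $p$ and every $m\ge1$, it has a conflict with between $m$ and $p(m)$ facts.

An ABox $A$ *admits* a naming $\iota$ over $\mathbb N$ if $(T,A)$ has a model with naming $\iota$. Let $\iota(A)$ be the set of facts obtained by applying $\iota$ to the concept and role assertions of $A$. By definition,

$$A\text{ admits }\iota\quad\text{iff}\quad\iota\text{ satisfies the equalities of }A\text{ and }\iota(A)\text{ contains no conflict.}\tag{1}$$

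Every *DL-Lite*$_{\text{NU}}$ TBox has width at most 2. Indeed, under UNA, inconsistency in this logic is always witnessed by at most two facts that violate a functionality assertion or an implied disjointness (Poggi et al., 2008).

**Example 1** Consider the TBoxes

$$T_1=\{\exists P.N\sqsubseteq N,\ M\sqsubseteq\neg N\},\qquad T_2=\{M\sqsubseteq\exists R,\ \exists R^-\sqsubseteq M,\ R\sqsubseteq P,\ (\text{funct }P),\ M\sqsubseteq\neg N\}.$$

For every $j$, the set $\{M(0),P(0,1),\dots,P(j-1,j),N(j)\}$ is a conflict of both. The TBox $T_1$ propagates $N$ backwards along the path, $T_2$ propagates $M$ forwards, and deleting any fact removes the clash. So both have dense conflicts. The TBox $T_2$ uses a device of Artale, Calvanese, Kontchakov, and Zakharyaschev (2009), and lies outside *DL-Lite*$_{\text{NU}}$ only because it specializes a functional role. □

## 3. Knowledge and Action Bases

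We recall the framework of Bagheri Hariri et al. (2013), allowing any TBox.

An *ECQ* is a first-order formula whose atoms are $[q]$, for a UCQ $q$, and $[x=y]$. An atom holds if the corresponding ground query is entailed, and variables range over the active terms.

A *KAB* is a tuple $(T,A_0,\Gamma,\Pi)$, and we call $\mathcal S=(T,\Gamma,\Pi)$ its *schema*. Each *action* in $\Gamma$ has a list of parameters and a finite set of *effects*

$$[q^+]\wedge Q^-\rightsquigarrow A'.$$

Here $q^+$ is a UCQ, $Q^-$ is an ECQ, and $A'$ is a set of assertions whose arguments are constants, variables, or terms $f(\vec x)$. The free variables of $Q^-$ and $A'$ are free in $q^+$, and some of them may be parameters. The *process* $\Pi$ is a finite set of rules $Q\mapsto\gamma$, where the free variables of the ECQ $Q$ are the parameters of $\gamma$. We assume that $A_0$ is consistent with $T$, has no function terms, and contains the constants of the schema and of the formula to be verified.

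If $Q\theta$ holds in an ABox $A$, the rule $Q\mapsto\gamma$ produces the ABox $\mathrm{DO}(T,A,\gamma\theta)$. It consists of:

- the instances of the heads $A'$, for all answers to the conditions of the effects of $\gamma\theta$;
- the set $\mathrm{EQ}(T,A)$ of all entailed equalities between active terms.

Since $\mathrm{EQ}(T,A)$ includes $t=t$, active terms stay active. The *standard transition system* starts from $A_0$, and moves from $A$ to each such ABox that is consistent with $T$.

Properties are written in the logic $\mu\mathcal L_A$:

$$\Phi\longrightarrow Q\mid\neg\Phi\mid\Phi_1\wedge\Phi_2\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi.$$

Here $Q$ is an ECQ, fixpoint variables have arity 0 and occur positively, and $\exists x$ ranges over the active terms of the current state. Two states are *equivalent* if they satisfy the same closed formulas. *Verification* asks whether a closed formula holds in the initial state. **Throughout, the schema and the formula are fixed, and the input is $A_0$.**

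For a *DL-Lite*$_{\text{NU}}$ schema, the *dependency graph* has a node for each argument position of a concept or role name. For each effect, consider the positions of a variable $x$ in the rewriting of $q^+$ with respect to $T$ (Calvanese, De Giacomo, Lembo, Lenzerini, & Rosati, 2007). From each of them, *normal* edges lead to the positions of $x$ in $A'$, and *special* edges lead to the positions of function terms containing $x$. The schema is *weakly acyclic* if no cycle contains a special edge.

**Theorem 2** (Bagheri Hariri et al., 2013, Theorem 7) *For weakly acyclic DL-Lite$_{\text{NU}}$ schemas, verification over the standard transition system is in* EXPTIME.

## 4. Rigid Transition System

A *history* is a sequence $H=A_0\cdots A_\ell$ of ABoxes. A *model* of $(T,H)$ is a sequence $\mathcal I_0,\dots,\mathcal I_\ell$ of interpretations with a common domain and a common naming, such that $\mathcal I_j$ is a model of $(T,A_j)$. Concepts and roles may change freely along the sequence. The history *entails* a ground query if the query is true in the last component of every model. Its active terms are those of $A_\ell$.

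With these notions, ECQs, $\mathrm{EQ}$, and $\mathrm{DO}$ are defined on histories exactly as on ABoxes. The *rigid transition system* starts from the history $A_0$. Whenever a rule enables $\gamma\theta$ in $H$, it moves from $H$ to $H\cdot\mathrm{DO}(T,H,\gamma\theta)$, provided that this history is satisfiable. *Rigid verification* is verification over this system. If actions never delete an assertion, the two semantics agree, since the last ABox contains all the earlier ones.

**Example 2** Let $T=\{(\text{funct at}),\ \text{Bank}\sqsubseteq\neg\text{Theatre}\}$ and

$$A_0=\{\text{at}(\text{thief},p),\ \text{at}(\text{ann},q),\ \text{Bank}(p),\ \text{Theatre}(q)\}.$$

The process always enables two actions. NextDay copies Bank and Theatre, but not the role at. Identify copies everything and asserts $\text{thief}=\text{ann}$.

In both systems, Identify is blocked initially. After NextDay, it is executable in the standard system and still blocked in the rigid one. So $\nu Z.(\neg[\text{thief}=\text{ann}]\wedge[-]Z)$ holds only in the rigid system.

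Now drop the disjointness assertion. In the standard system, Identify followed by NextDay yields $p=q$, while the opposite order does not. In the rigid system both orders do. □

Call a model *even* if its domain is $\mathbb N$ and every term denotes an even number.

**Lemma 3** *Satisfiability of a history, and entailment of ground queries, do not change if only even models are considered.*

*Proof.* In a given model, the values of all terms form a countable set. Mapping this set injectively into the even numbers yields a naming over $\mathbb N$ with the same kernel. Apply Lemma 1 to each component, with $U$ containing the terms of the history and of the query. □

In particular, a history is satisfiable iff some naming is admitted by all its ABoxes.

We also need a variant of the bisimulation invariance theorem of Bagheri Hariri et al. (2013). It concerns systems in which each state has an entailment relation and a set of terms, its *range*, over which quantifiers are evaluated. A *bisimulation* is a relation such that every transition from one of two related states is matched by a transition from the other, with related targets.

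**Lemma 4** *Let $\mathcal B$ be a bisimulation between a rigid transition system and another system. Suppose that related states entail the same ground queries, and that each term in the range of one is entailed to equal a term in the range of the other. Then related states satisfy the same closed formulas.*

*Proof.* We prove the following by induction on $\Phi$, treating the connectives of ECQs like those of $\mu\mathcal L_A$. Let $\mathcal B'\subseteq\mathcal B$ be a bisimulation. Take valuations $v_1,v_2$ such that the states related by $\mathcal B'$ entail $v_1(x)=v_2(x)$ for all $x$, and valuations of the fixpoint variables that agree on the pairs in $\mathcal B'$. Then the two extensions of $\Phi$ agree on the pairs in $\mathcal B'$.

Atoms, fixpoint variables, Boolean connectives, and $\langle-\rangle$ are immediate. Fixpoints follow by induction on their approximants. For $\exists x$, match a witness $t_1$ with a term $t_2$ entailed to equal it, and restrict $\mathcal B'$ to the pairs that entail $t_1=t_2$. The restriction is a bisimulation, because entailed equalities persist in a rigid system. □

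## 5. Rigid Verification of Weakly Acyclic KABs

Our first result is that, for TBoxes of finite width, ordinary KABs can enforce the rigid semantics.

**Theorem 5** *Let $\mathcal S$ be a schema whose TBox has width at most $k$. From $\mathcal S$ and $k$ one can compute a schema $\mathcal S^\bullet$ with the following property. For every $A_0$ and closed $\Phi$, the rigid system of $\mathcal S$ satisfies $\Phi$ iff the standard system of $\mathcal S^\bullet$ satisfies $\Phi^\bullet$, where $\Phi^\bullet$ is obtained by relativizing the quantifiers of $\Phi$.*

*If $\mathcal S$ is a DL-Lite$_{\text{NU}}$ schema, then so is $\mathcal S^\bullet$. In that case, taking $k=2$, the construction runs in polynomial time and preserves weak acyclicity.*

Together with Theorem 2, this gives:

**Theorem 6** *For weakly acyclic DL-Lite$_{\text{NU}}$ schemas, rigid verification is in* EXPTIME.

We prove Theorem 5 in three steps.

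1. **Archiving KAB.** Whenever at most $k$ assertions hold together, we store a private copy of them. Congruence passes equalities from the original terms to the copy, and a functional role passes them back.
2. **Correctness of the archive.** We show that the copies impose exactly the constraints of the past.
3. **Putting it all together.** We derive a bisimulation and inspect the dependency graph.

### 5.1 Archiving KAB

Let $T^\circ$ be a copy of $T$ in which each concept or role name $X$ is replaced by a fresh name $X^\circ$. With a fresh role orig, let

$$T^\bullet=T\cup T^\circ\cup\{(\text{funct orig})\},\qquad \mathit{Real}(x)=\neg[\exists y.\text{orig}(x,y)].$$

For a formula or ECQ $\Phi$, we obtain $\Phi^\bullet$ by relativizing to $\mathit{Real}$ every quantifier outside square brackets.

A *shape* is a conjunction $\varphi(x_1,\dots,x_r)$ of between 1 and $k$ atoms over the names in $T$, in which no variable occurs twice. There are finitely many shapes up to renaming of variables. For each, take a fresh function symbol $c_\varphi$ of arity $r+1$, and define

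$$\mathit{Copy}_\varphi(\vec x)=\varphi^\circ\big(c_\varphi(x_1,\vec x),\dots,c_\varphi(x_r,\vec x)\big)\ \cup\ \{\text{orig}(c_\varphi(x_i,\vec x),x_i)\mid 1\le i\le r\}.$$

Here we view a conjunction as the set of its atoms.

The schema $\mathcal S^\bullet$ has TBox $T^\bullet$. In each rule and each effect of $\mathcal S$, we replace the condition $Q$ by $Q^\bullet$ and add a conjunct $\mathit{Real}(x)$ for each free variable $x$. We then add the following effects to every action $\gamma$, obtaining $\gamma^\bullet$:

$$\begin{aligned}
[\varphi(\vec x)]\wedge\textstyle\bigwedge_i\mathit{Real}(x_i)&\rightsquigarrow\mathit{Copy}_\varphi(\vec x)&&\text{for each shape }\varphi,\\
[Y(\vec y)]&\rightsquigarrow\{Y(\vec y)\}&&\text{for each fresh concept or role name }Y.
\end{aligned}$$

### 5.2 Correctness of the Archive

We first build a single interpretation $\mathcal M$ of the fresh symbols, with domain $\mathbb N$, that serves for all runs. Interpret the symbols $c_\varphi$ as injective functions with pairwise disjoint ranges of odd numbers. Let orig consist of all pairs $(c_\varphi(e,\vec e),e)$. This relation is functional.

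For each shape $\varphi$ and tuple $\vec e$ such that $\varphi(\vec e)$ is consistent, consider the facts

$$\varphi^\circ\big(c_\varphi(e_1,\vec e),\dots,c_\varphi(e_r,\vec e)\big).$$

They are an injectively renamed copy of $\varphi(\vec e)$, so they hold in a countably infinite model of $T^\circ$. Different copies share no element. Take the disjoint union of these models and of one further countably infinite model of $T^\circ$. Infinitely many of its elements lie outside the copies, and we rename them bijectively to the numbers not used by the copies. This defines $\mathcal M$ on the names of $T^\circ$.

If $\mathcal I$ is a model of $T$ with domain $\mathbb N$ over the original symbols, we write $\mathcal I\oplus\mathcal M$ for its expansion by $\mathcal M$. This is a model of $T^\bullet$.

Let $H=A_0\cdots A_\ell$ be a history generated by $\mathrm{DO}$, whose last step may be unsatisfiable. An ABox $B$ *represents* $H$ if:

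- **(a)** the active terms of $B$ are those of $H$, together with terms $c_\varphi(\cdots)$ that occur as first arguments of orig assertions in $B$;
- **(b)** $A_\ell\subseteq B$, and $\mathit{Copy}_\varphi(\vec t)\subseteq B$ whenever $\varphi(\vec t)\subseteq A_j$ for some $j<\ell$;
- **(c)** for every even model $\mathcal I_0,\dots,\mathcal I_\ell$ of $(T,H)$, the interpretation $\mathcal I_\ell\oplus\mathcal M$ satisfies $B$.

**Lemma 7** *Let $B$ represent $H$. Then $(T^\bullet,B)$ and $(T,H)$ are equisatisfiable, and they entail the same ground queries over the original symbols. If they are satisfiable, then $\mathit{Real}$ selects in $B$ exactly the active terms of $H$.*

*Proof.* By Lemma 3 and (c), if $(T,H)$ has a model, or a model falsifying a given ground query, then so has $(T^\bullet,B)$.

Conversely, let $\mathcal J$ be a model of $(T^\bullet,B)$ with naming $\iota$. By Lemma 3, we may assume that its domain is $\mathbb N$. By (b), it is a model of $(T,A_\ell)$. It suffices to show that every $A_j$ with $j<\ell$ admits $\iota$, since $\mathcal J$ then provides the last component of a model of $(T,H)$.

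We use (1). The equalities of $A_j$ were carried into $A_\ell$, so $\iota$ satisfies them. Suppose that $\iota(A_j)$ contains a conflict. This conflict has at most $k$ facts, so it equals $\varphi(\iota(\vec t))$ for some shape $\varphi$ with $\varphi(\vec t)\subseteq A_j$. By (b), $\mathcal J$ satisfies $\mathit{Copy}_\varphi(\vec t)$. Put $d_i=\iota(c_\varphi(t_i,\vec t))$. Then

$$d_i=d_h\quad\text{iff}\quad\iota(t_i)=\iota(t_h).$$

The implication from right to left holds because $c_\varphi$ denotes a function, and the other because orig is functional. Thus $\varphi^\circ(\vec d)$ is a conflict of $T^\circ$ that is true in $\mathcal J$, which is impossible.

For the last claim, $\mathit{Real}$ fails on the additional terms of $B$ by (a). It holds on the active terms of $H$, since in a model given by (c) they denote even numbers, which have no orig-successor. □

**Lemma 8** *Let $B$ represent a satisfiable history $H$. Then $\gamma\theta$ is enabled in $H$ iff $\gamma^\bullet\theta$ is enabled in $B$. In that case, $B'=\mathrm{DO}(T^\bullet,B,\gamma^\bullet\theta)$ represents $H'=H\cdot A_{\ell+1}$, where $A_{\ell+1}=\mathrm{DO}(T,H,\gamma\theta)$.*

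*Proof.* By Lemma 7, the modified conditions have the same answers in $B$ as the original conditions have in $H$. This proves the first claim. It also shows that the original effects produce the same assertions on both sides. Moreover, $\mathrm{EQ}(T,H)\subseteq\mathrm{EQ}(T^\bullet,B)$, so $A_{\ell+1}\subseteq B'$.

The added effects keep all assertions over the fresh names. They also create $\mathit{Copy}_\varphi(\vec t)$ for every $\varphi(\vec t)\subseteq A_\ell$, and each new term that they create comes with an orig assertion. Hence (a) and (b) hold.

For (c), let $\mathcal I_0,\dots,\mathcal I_{\ell+1}$ be an even model of $(T,H')$ with naming $\iota$. Then $\mathcal I_\ell\oplus\mathcal M$ is a model of $(T^\bullet,B)$. We check the three kinds of assertions of $B'$ in $\mathcal I_{\ell+1}\oplus\mathcal M$.

- Assertions produced by the original effects belong to $A_{\ell+1}$, so they hold.
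- Equalities in $\mathrm{EQ}(T^\bullet,B)$, and retained assertions over the fresh names, are entailed by $(T^\bullet,B)$. They therefore hold in $\mathcal I_\ell\oplus\mathcal M$, and their truth depends only on $\iota$ and $\mathcal M$.
- A set $\mathit{Copy}_\varphi(\vec t)$ is created only if $\varphi(\vec t)$ is entailed, and hence true in $\mathcal I_\ell$. Then $\varphi(\iota(\vec t))$ is consistent, and the copy holds by the construction of $\mathcal M$. □

### 5.3 Putting it All Together

The ABox $A_0$ represents the history $A_0$. By Lemmas 7 and 8, representation is a bisimulation between the rigid system of $\mathcal S$ and the standard system of $\mathcal S^\bullet$. Take the range of an ABox to be the active terms satisfying $\mathit{Real}$. Lemma 4, applied to the original symbols, gives the first part of Theorem 5.

If $T$ is in *DL-Lite*$_{\text{NU}}$, so is $T^\bullet$, and for $k=2$ there are quadratically many shapes. Since $T$ and $T^\circ$ share no names, rewriting never mixes original and fresh names. The original effects thus contribute the same edges as before. Every other edge either leads from an original position to a fresh one, or is a normal edge between fresh positions. No new cycle contains a special edge, which completes the proof of Theorem 5. □

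The fresh function symbols cannot be avoided in such a step-for-step translation, even if $\mathcal S$ has none.

**Example 3** Let $T=\{P\sqsubseteq\neg P'\}$, and let $A_0$ divide $4n$ constants evenly among concepts $V_1,\dots,V_4$. Two actions take parameters $x_i$ from $V_i$. The first copies the concepts $V_i$ and asserts $P(x_1,x_2)$ and $P'(x_3,x_4)$. The second asserts $x_1=x_3$ and $x_2=x_4$.

After the first action has been executed on a set $W$ of quadruples, $\langle-\rangle([a_1=a_3]\wedge[a_2=a_4])$ holds for constants $a_i$ in $V_i$ iff $(a_1,a_2,a_3,a_4)\notin W$. The rigid system thus has at least $2^{n^4}$ inequivalent states. A fixed schema without function symbols can reach only $2^{O(n^2)}$ ABoxes. □

## 6. Rigid Verification beyond *DL-Lite*

The dependency graph relies on query rewriting, which is not available for arbitrary TBoxes. We use a semantic condition in its place. A schema is *bounded* if there is a $d$ such that, for every $A_0$ and every reachable history, each active term is entailed to equal a term of depth at most $d$. That term must be built from the constants of $A_0$ and the function symbols of the schema. Function-free schemas are bounded, with $d=0$.

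We say that consistency for $T$ is *first-order rewritable* if some first-order sentence holds in exactly the consistent sets of facts over the names in $T$, viewed as finite structures. The following is our main result.

**Theorem 9** *Let $T$ be a satisfiable $\mathcal{ALCHI}$ TBox.*

1. *If consistency for $T$ is first-order rewritable, then rigid verification is in* EXPTIME *for every bounded schema over $T$ and every formula. It is* EXPTIME*-hard for some function-free schema over $T$ and some formula.*
2. *Otherwise, rigid verification is in* EXPSPACE *for every bounded schema over $T$ and every formula. It is* EXPSPACE*-hard for some function-free schema over $T$ and some formula.*

By contrast, the standard system of a function-free schema has only exponentially many states, and can be built and checked in EXPTIME for every TBox.

For all TBoxes, including those with functionality and number restrictions, we obtain a dichotomy on the number of states. Let $T^{\ne}=T\cup\{D\sqsubseteq\neg D'\}$, for fresh concept names $D$ and $D'$. Its conflicts are those of $T$ and the sets $\{D(e),D'(e)\}$.

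**Theorem 10** *Let $T$ be a TBox, and let $n$ denote the size of the initial ABox.*

1. *If $T$ has finite width, the rigid system of every bounded schema over $T$ or $T^{\ne}$ has at most $2^{n^{O(1)}}$ inequivalent states.*
2. *Otherwise, there are $\varepsilon>0$ and a function-free schema over $T^{\ne}$ whose rigid system has at least $2^{2^{n^\varepsilon}}$ inequivalent states, for initial ABoxes of arbitrarily large size $n$.*

In the second case, no step-for-step translation into states of polynomial size exists. The proofs take five steps.

1. **Summaries.** A history is summarized by its last ABox and a shrinking set of kernels. This gives the upper bounds.
2. **Conflicts in $\mathcal{ALCHI}$.** If consistency is not first-order rewritable, conflicts are dense.
3. **The past as a memory.** A conflict with $m$ facts turns the history into $2^m$ write-once bits.
4. **History machines.** A KAB can operate this memory, and reads it on side branches of the transition system.
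5. **Putting it all together.**

### 6.1 Summaries

**Lemma 11** *For every bounded schema, rigid verification is in* EXPSPACE. *If the TBox has finite width, it is in* EXPTIME, *and there are at most $2^{n^{O(1)}}$ inequivalent states.*

*Proof.* Let $d$ witness boundedness, and let $U$ be the set of terms of depth at most $d+1$. It has polynomial size.

*Restriction to $U$.* Define a *trimmed* system like the rigid one, with one change. Parameters, variables of effects, quantifiers, and $\mathrm{EQ}$ now range over the terms of depth at most $d$ that are entailed to equal an active term. All its ABoxes are over $U$.

Relate a reachable history to a trimmed one if they have the same models, and the same active terms up to entailed equality. By boundedness, their ranges then agree up to entailed equality. Choices of parameters can therefore be matched in both directions, and matched actions generate the same assertions up to entailed equality. Those equalities hold at every time point, so the extended histories are equisatisfiable and again related. By Lemma 4, it suffices to consider the trimmed system.

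*A finite system.* For a trimmed history $H$, let $\mathcal E(H)$ be the set of kernels on $U$ of the namings admitted by all its ABoxes. Lemma 1 gives the following.

- $\mathcal E(H\cdot A)=\mathcal E(H)\cap\mathcal E(A)$, and $H$ is satisfiable iff $\mathcal E(H)\neq\emptyset$.
- $H$ entails a ground query over $U$ iff the query holds in every model of $T$ and the last ABox whose kernel lies in $\mathcal E(H)$.

Call the pair formed by the last ABox and $\mathcal E(H)$ the *summary* of $H$. It determines the range, the query answers, and the summaries of the successors. It therefore determines the formulas that hold.

The possible kernels are the equivalence relations on $U$ closed under congruence, and there are exponentially many. For a given kernel, the tests above are consistency and entailment tests under UNA, after collapsing each class to one constant. So a summary has exponential size, and its query answers and successors are computable in exponential time.

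Expand each quantifier of the formula into a disjunction over the terms of depth at most $d$, guarded by membership in the range. This gives a propositional $\mu$-calculus formula of polynomial size and fixed alternation depth. Checking it amounts to solving a parity game with a fixed number of priorities, whose positions pair a summary with a subformula (see Stirling, 2001). Such games are solvable in time polynomial in their size.

*Arbitrary width.* The positions with the same set $\mathcal E$ form a *layer* of exponential size. A move that leaves the layer makes $\mathcal E$ strictly smaller. To solve a layer, recursively determine the winner at the target of each such move, reusing space, and then solve the game inside the layer. This is correct because a play never returns to a layer, and the parity condition ignores finite prefixes. The recursion depth is at most the number of kernels, and each level needs exponential space. The whole computation is in EXPSPACE.

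*Width at most $k$, with $k\ge1$.* By (1), $\mathcal E(H)$ is determined by which sets of at most $k$ assertions are contained in some ABox of $H$. There are polynomially many sets of at most $k$ assertions over $U$. Hence only $2^{n^{O(1)}}$ summaries are reachable, and the whole game can be built and solved in EXPTIME. □

### 6.2 Conflicts in $\mathcal{ALCHI}$

Consistency for an $\mathcal{ALCHI}$ TBox $T$ is a constraint satisfaction problem (Bienvenu, ten Cate, Lutz, & Wolter, 2014; Lutz & Wolter, 2017). We recall why.

The *type* of an element is the set of subconcepts of $T$ that it satisfies. Let $\mathbb B$ be the finite structure whose elements are the types realized in models of $T$. A type belongs to a concept name if it contains that name. Two types are $P$-related if they are the types of $P$-related elements in some model. By filtration, $\mathbb B$ is a model of $T$, and every model maps homomorphically to it.

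Conversely, a homomorphism from a finite set of facts to $\mathbb B$ extends to a surjection from $\mathbb N$ onto $\mathbb B$. Pulling back all relations along this surjection gives a model of $T$, because $T$ is expressible without equality. Thus a set of facts over the names in $T$ is consistent iff it maps homomorphically to $\mathbb B$. In particular, homomorphic images of inconsistent sets are inconsistent.

Conflicts are what Larose, Loten, and Tardif (2007) call the critical obstructions of $\mathbb B$. Their Theorem 2.5, which builds on Atserias (2008), shows that three conditions are equivalent:

- mapping homomorphically to $\mathbb B$ is first-order definable;
- there is a finite set of structures such that a finite structure fails to map to $\mathbb B$ iff one of them maps to it;
- the critical obstructions have bounded diameter.

The next proof also uses their *pinch* construction.

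**Lemma 12** *Let $T$ be an $\mathcal{ALCHI}$ TBox. If consistency for $T$ is first-order rewritable, then $T$ has finite width. Otherwise, it has dense conflicts.*

*Proof.* In the first case, the second condition shows that every inconsistent set contains an inconsistent subset of bounded size.

In the second case, there are conflicts of arbitrarily large diameter. Fix $m\ge1$. Let $\mathbb P_m$ consist of the triples $(i,a,b)$ with *level* $i\in\{0,\dots,m\}$ and $a,b\in\mathbb B$. It has the fact $N((i,a,b))$ if $a,b\in N^{\mathbb B}$. It has the fact $P((i,a,b),(i',a',b'))$ if $|i-i'|\le1$ and $(a,a'),(b,b')\in P^{\mathbb B}$. Finally, identify triples of level 0 with the same $a$, and triples of level $m$ with the same $b$. The result has $O(m)$ facts.

We show that $\mathbb P_m$ is inconsistent. Take a conflict $F$ with elements $x,y$ at distance at least $m+2$. By minimality, there are maps $g,h$ from its elements to $\mathbb B$ such that $g$ preserves the facts not containing $y$, and $h$ preserves those not containing $x$. Define

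$$\lambda(u)=\min(m,\max(0,\mathrm{dist}(x,u)-1)),$$

and map each element $u$ to $(\lambda(u),g(u),h(u))$. Facts containing neither $x$ nor $y$ are preserved. A fact containing $x$ is sent to level 0, where the image of $u$ equals $(0,g(u),g(u))$, so it is preserved too. Symmetrically, a fact containing $y$ is sent to level $m$ and is preserved. So $F$ maps homomorphically to $\mathbb P_m$.

Hence $\mathbb P_m$ contains a conflict. This conflict meets level $m$, since otherwise $(i,a,b)\mapsto a$ would map it to $\mathbb B$. Likewise it meets level 0. Being connected, it has at least $m$ facts, and it has at most $O(m)$. □

### 6.3 The Past as a Memory

Let $F=\{\alpha_1,\dots,\alpha_m\}$ be a conflict of a TBox $T$, with $m\ge2$. Take a constant $a_e$ for each element $e$ of $F$. Take also a constant $a_{i,b,e}$ for each $i\le m$, each $b\in\{0,1\}$, and each element $e$ of $\alpha_i$. These are at most $6m$ constants.

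Let $\alpha_i^b$ be the assertion obtained from $\alpha_i$ by replacing each $e$ with $a_{i,b,e}$. For $w\in\{0,1\}^m$ and distinct elements $e,e'$ of $F$, define the ABoxes

$$\begin{aligned}
\mathit{Write}_w&=\{\alpha_i^{w_i}\mid i\le m\},\\
\mathit{Probe}_w&=\{a_{i,w_i,e}=a_e\mid i\le m,\ e\text{ occurs in }\alpha_i\},\\
\mathit{Sep}_{e,e'}&=\{D(a_e),D'(a_{e'})\}.
\end{aligned}$$

Thus $\mathit{Write}_w$ records the conflict in disconnected pieces, and $\mathit{Probe}_w$ reassembles it afterwards.

**Lemma 13** *Let $W\subseteq\{0,1\}^m$. Let $H$ consist, in any order, of all ABoxes $\mathit{Sep}_{e,e'}$ and the ABoxes $\mathit{Write}_w$ with $w\in W$. With respect to $T^{\ne}$:*

1. *every ABox of $H$ admits every naming that is injective on the constants;*
2. *$H\cdot\mathit{Probe}_u$ is satisfiable iff $u\notin W$.*

*If $T$ is in $\mathcal{ALCHI}$, the same holds with respect to $T$ when the ABoxes $\mathit{Sep}_{e,e'}$ are omitted.*

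*Proof.* An injective naming maps $\mathit{Write}_w$ to a disjoint union of copies of single facts of $F$. Each of them is consistent because $m\ge2$. The claim for $\mathit{Sep}_{e,e'}$ is clear. This proves 1.

Suppose that $u\in W$. A naming that satisfies $\mathit{Probe}_u$ maps $\mathit{Write}_u$ to the image of $F$ under $e\mapsto\iota(a_e)$. If it is admitted by all ABoxes $\mathit{Sep}_{e,e'}$, this map is injective, so the image is a conflict. In $\mathcal{ALCHI}$ the image is inconsistent even without injectivity. In both cases the history is unsatisfiable.

Suppose that $u\notin W$. Take a naming that makes exactly the identifications implied by $\mathit{Probe}_u$. It keeps the constants $a_e$ distinct. For $w\in W$, it maps $\mathit{Write}_w$ to the disjoint union of a copy of $\{\alpha_i\mid w_i=u_i\}$ and copies of the single facts $\alpha_i$ with $w_i\ne u_i$. These are all proper subsets of $F$, so their disjoint union is consistent. Every ABox therefore admits this naming. □

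### 6.4 History Machines

A *history machine* over a TBox is an alternating one-tape Turing machine whose tape length is fixed by the initial configuration. It has a marker, placed on one cell, and an initially empty *buffer*. The buffer is an ABox whose constants are the tape cells. A transition may leave the head in place, and may also do one of the following.

- Move the marker to the scanned cell.
- Add $N(x)$, $P(z,x)$, or $z=x$ to the buffer, where $x$ is the scanned cell, $z$ is the marked cell, and $N,P$ occur in the TBox.
- *Commit* the buffer and empty it. This transition is available only if the sequence of committed buffers, including the present one, is a satisfiable history.

A configuration without available transitions is accepting iff its state is universal. A state is *halting* if no transition leaves it. We only consider initial configurations from which all computations are finite, and from which every commit either enters a halting state or commits a buffer that admits the injective namings.

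**Lemma 14** *For every history machine there are a function-free schema over the same TBox and a formula $\Phi$ with the following property. From an initial configuration one can compute in polynomial time an ABox $A_0$ whose rigid system reproduces the computation tree, with $[\exists x.\mathrm{State}_q(x)]$ identifying the control state $q$. This system satisfies $\Phi$ iff the machine accepts.*

*Proof.* We use fresh concepts $\text{State}_q$, $\text{Sym}_s$, and Mark, and fresh roles next and $\text{buf}_X$, where $X$ is a name in the TBox or the equality symbol. The ABox $A_0$ describes the initial configuration, with $\text{State}_q$ holding at the scanned cell.

Consider a transition that, in state $q$ reading $s$, writes $s'$, enters $q'$, and moves right. It becomes a parameterless action, enabled by $[\exists x,y.\text{State}_q(x)\wedge\text{Sym}_s(x)\wedge\text{next}(x,y)]$, with effects

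$$\begin{aligned}
[\text{State}_q(x)\wedge\text{next}(x,y)]&\rightsquigarrow\{\text{Sym}_{s'}(x),\text{State}_{q'}(y)\},\\
[\text{Sym}_r(x)]\wedge\neg[\text{State}_q(x)]&\rightsquigarrow\{\text{Sym}_r(x)\}\quad\text{for each tape symbol }r,\\
[\text{next}(x,y)]&\rightsquigarrow\{\text{next}(x,y)\}.
\end{aligned}$$

The other head moves are analogous. The marker and the buffer are handled as follows.

- If the transition moves the marker, add $[\text{State}_q(x)]\rightsquigarrow\{\text{Mark}(x)\}$. Otherwise, copy Mark.
- If it adds an assertion with symbol $X$, add $[\text{Mark}(z)\wedge\text{State}_q(x)]\rightsquigarrow\{\text{buf}_X(z,x)\}$.
- If it commits, add for each $X$ an effect with condition $[\text{buf}_X(z,x)]$ and head $X(x)$, $X(z,x)$, or $z=x$, as appropriate. Otherwise, copy every role $\text{buf}_X$.

Assertions over the names of the TBox are never copied. The TBox does not constrain the fresh names, so a generated history is satisfiable iff its sequence of committed buffers is.

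Before a halting state is reached, the history has a model with an injective naming in which the fresh names hold exactly as asserted. The conditions above are thus evaluated as in a database, and $\mathrm{EQ}$ contains only trivial equalities. By induction, the actions reproduce the available transitions. A final commit may merge cells. Even then, $[\exists x.\text{State}_q(x)]$ holds only for the halting state $q$ just entered, so no further action is enabled.

Let $E$ be the disjunction of $[\exists x.\text{State}_q(x)]$ over the existential states $q$. Acceptance is expressed by

$$\Phi=\mu Z.\big((E\wedge\langle-\rangle Z)\vee(\neg E\wedge[-]Z)\big).\qquad\square$$

**Lemma 15** *If $T$ has dense conflicts, rigid verification is* EXPSPACE*-hard for some function-free schema over $T^{\ne}$ and some formula. If $T$ is moreover in $\mathcal{ALCHI}$, then $T^{\ne}$ can be replaced by $T$.*

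*Proof.* EXPSPACE equals alternating exponential time (Chandra, Kozen, & Stockmeyer, 1981). Fix an alternating one-tape machine $\mathcal N$ that decides an EXPSPACE-complete language in fewer than $2^{r(n)}$ steps, for a polynomial $r(n)\ge n$. A triple $(\tau,j,s)$, meaning that cell $j$ holds symbol $s$ at time $\tau$, can be written with $m(n)\ge2$ bits, for a polynomial $m$. By Lemma 14, it suffices to simulate $\mathcal N$ by a history machine with polynomial tape length.

The machine first searches exhaustively for a conflict $F$ with between $m(n)$ and $p(m(n))$ facts, where $p$ witnesses density. This takes polynomial space, since consistency is in NP. It designates $6|F|$ cells as the constants of Section 6.3, and pads triples to addresses in $\{0,1\}^{|F|}$. When working over $T^{\ne}$, it then commits each ABox $\mathit{Sep}_{e,e'}$.

To *set* the bit at address $w$, the machine commits $\mathit{Write}_w$. By Lemma 13(1), this is always possible.

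To *read* that bit, it existentially guesses a value and then branches universally. One branch continues the simulation with the guessed value. The other checks the guess by placing $\mathit{Probe}_w$ in the buffer and proceeding as follows.

- If the guess is 0, it enters an existential state whose only transition commits and enters an accepting halting state.
- If the guess is 1, it enters a universal state whose only transition commits and enters a rejecting halting state.

In the first case the branch accepts iff the commit is available, and in the second iff it is not. By Lemma 13(2), it accepts iff the guess is correct. Equalities are asserted only on checking branches, so reading leaves the memory of the continuing branch intact.

The machine keeps the time, state, and head position of $\mathcal N$ on its own tape. It first sets the bits describing the tape of $\mathcal N$ at time 0. To simulate step $\tau$, it finds the scanned symbol by reading one bit for each tape symbol. It chooses a transition existentially or universally, as $\mathcal N$ does. It then sets the bits for time $\tau+1$ cell by cell, reading those for time $\tau$. It halts when $\mathcal N$ does, with the same answer.

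All computations are finite, and every wrong guess is rejected. By induction on the computation tree of $\mathcal N$, the two machines accept the same inputs. □

### 6.5 Putting it All Together

The upper bounds of Theorem 9 follow from Lemmas 11 and 12, and EXPSPACE-hardness follows from Lemmas 12 and 15. For EXPTIME-hardness, apply Lemma 14 to a machine that never commits, using that alternating polynomial space equals EXPTIME (Chandra et al., 1981). This proves Theorem 9. □

Part 1 of Theorem 10 is contained in Lemma 11. For part 2, consider a history machine that receives a conflict with $m\ge2$ facts on a tape of length polynomial in $m$. It proceeds as follows.

1. It commits the ABoxes $\mathit{Sep}_{e,e'}$.
2. It runs through all $w\in\{0,1\}^m$, choosing for each whether to commit $\mathit{Write}_w$, and then enters a state *ready*.
3. It guesses $u\in\{0,1\}^m$, visiting a dedicated state $q_0$ or $q_1$ for each bit.
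4. It commits $\mathit{Probe}_u$ and halts in a state *done*.

Apply Lemma 14. For each $u$, there is a formula saying that some path spells $u$ by its visits to $q_0$ and $q_1$, and then reaches *done*. Let $W$ be the set of addresses chosen in step 2. By Lemma 13, this formula holds at the corresponding *ready* state iff $u\notin W$. The $2^{2^m}$ choices of $W$ thus give pairwise inequivalent states. The initial ABox has size polynomial in $m$, and $m$ can be arbitrarily large because the width is infinite. This proves Theorem 10. □

Applying Lemmas 11 and 15 to the TBox $T_2$ of Example 1 shows that the syntactic restriction of *DL-Lite*$_{\text{NU}}$ matters for Theorem 6.

**Theorem 16** *If DL-Lite$_{\text{NU}}$ is extended by allowing functional roles to be specialized, then rigid verification is* EXPSPACE*-complete for some function-free schema and some formula.*

## 7. Related Work

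### 7.1 Knowledge and Action Bases

The closest work is that of Bagheri Hariri et al. (2013), from which we take the framework, the verification logic, and Theorem 2. Later variants evaluate each service call to a concrete value, deciding at that moment which known values it equals (Calvanese, Kharlamov, Montali, Santoso, & Zheleznyakov, 2013; Calvanese, Montali, & Santoso, 2015). Identity is then never uncertain, and our question does not arise.

### 7.2 Temporal Description Logics

Sequences of interpretations with rigid individual names are standard in temporal DLs (Baader, Ghilardi, & Lutz, 2012). Our histories are essentially the temporal knowledge bases of Borgwardt and Thost (2020), without UNA and without rigid concepts or roles. Following Chomicki (1995), Borgwardt, Lippmann, and Thost (2015) give bounded history encodings for temporal queries over rewritable query languages. There the past is needed to evaluate temporal operators or rigid predicates. Here it is needed because equality itself is rigid and only partly known. Artale, Kontchakov, Mazzullo, and Wolter (2024) study satisfiability when names may change their denotation.

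### 7.3 Progression and Update

Replacing a history by a description of the present is a form of progression (Lin & Reiter, 1997). The expressibility and size of updated ABoxes are studied by Liu, Lutz, Miličić, and Wolter (2011). In our setting, all concepts and roles are forgotten at each step, and only constraints on equality survive. Storing those constraints by means of fresh function symbols resembles the encodings of Horn clauses as equations studied by Claessen and Smallbone (2018).

### 7.4 Constraint Satisfaction

Classifying complexity one TBox at a time, through constraint satisfaction, is due to Lutz and Wolter (2017) and Bienvenu et al. (2014). The argument of Lemma 12 adapts that of Larose et al. (2007). Their algorithm for first-order definability, applied to $\mathbb B$, also decides which case of Theorem 9 holds for a given TBox. Larose and Tesson (2009) show that constraint satisfaction problems that are not first-order definable are LOGSPACE-hard. Theorem 9 places a gap between EXPTIME and EXPSPACE at the same boundary.

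## 8. Conclusions

Remembering equalities does not suffice to preserve the identity of individuals along the runs of a KAB. For *DL-Lite*$_{\text{NU}}$, the missing information can be stored inside the framework, using congruence and functionality, without losing weak acyclicity. For bounded schemas in general, the width of the TBox decides whether polynomially many bits about the past always suffice, provided that one disjointness assertion is available. For $\mathcal{ALCHI}$, this gives a complete classification of the worst-case data complexity of rigid verification.

Two questions remain open. For TBoxes outside $\mathcal{ALCHI}$, we prove EXPSPACE-hardness only when conflicts are dense, so the exact complexity for TBoxes with sparse conflicts is undetermined. Also, our lower bound uses unboundedly many alternations between existential and universal branching, and we have not classified reachability or other weaker fragments of $\mu\mathcal L_A$.
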